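# THE COST OF LOCATING A CONVEX MINIMIZER WITH RANK DEFECTS: SHARP LOWER BOUNDS AND ARBITRARILY SLOW CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many derivative evaluations are needed to locate, within distance $\varepsilon$, the minimizer of a smooth convex function of $n\ge2$ variables whose Hessian has rank defect $s$ at the minimizer and is positive definite elsewhere. The minimizer lies in the unit ball, the nonzero Hessian eigenvalues there are at least one, and the derivatives of orders $2,\dots,r$, where $r\ge5$, are bounded by a large fixed constant. Suppose that the fourth-order condition of Ge and Xia holds with constant $\gamma$. For fixed $\varepsilon\le1/100$ and $\gamma\to0$, the optimal number of evaluations is $\ln\ln(1/\gamma)/\ln(r-1)+O(1)$ if $s=1$, and is of order $s\ln(1/\gamma)$ if $s\ge2$. We also find the joint dependence on $\gamma$ and $\varepsilon$, with constants independent of $n$. Without the fourth-order condition, no algorithm can guarantee any asymptotic rate for its iterates, even for $C^\infty$ functions with $s=1$. The lower bounds allow randomization and derivatives of all orders.

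2020 Mathematics Subject Classification: 90C25, 90C53, 90C60.

Keywords and phrases: convex minimization, rank defect, singular Hessian, oracle complexity, lower bound, tensor method.

## 1. Introduction

We consider the problem of approximating the minimizer $x^*$ of a smooth convex function $f:\mathbb R^n\to\mathbb R$, when $\nabla^2f(x)$ is positive definite for $x\ne x^*$ and $\operatorname{rank}\nabla^2f(x^*)=n-s$. Tensor methods [14] were developed with such singular problems in mind. Ge and Xia [8] proposed a modified BFGS algorithm based on the function $f(x)+\lambda\mu(x)^T\nabla^2f(x)\mu(x)$, where $\mu(x)$ approximates a null vector. To make its Hessian nonsingular at $x^*$, they assume in effect that for some $\gamma>0$ and some unit vector $\mu$ in $\mathcal N=\operatorname{Null}(\nabla^2f(x^*))$,
$$D^4f(x^*)[\mu,\mu,v,v]\ge\gamma\|v\|^2\qquad(v\in\mathcal N).\tag{1.1}$$
Their theorem asserts that $x_k\to x^*$ and gives no rate. Convergence alone does not require (1.1), by Powell's theorem for BFGS with Wolfe line searches [13]. We ask what rate any method can attain with and without (1.1), and how the answer depends on $s$.

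Several local rates are known. Under fourth-order growth, an adaptive gradient method reaches distance $\varepsilon$ in $O(\ln^2(1/\varepsilon))$ steps [5]. Regularized Taylor methods are superlinear when their order is high enough for the degree of uniform convexity [7, 16]. The high-order lower bounds of [1, 2] contain $\ln\ln(1/\varepsilon)$ terms, but they concern function values, in a dimension that grows with the number of evaluations. In fixed dimension, the complexity of nonsmooth convex minimization is of order $n\ln(1/\varepsilon)$, again for function values [4, 12].

It is a familiar difficulty that such guarantees say nothing about the distance to $x^*$ unless a growth condition is imposed. Slow convergence on one fixed function is a stronger statement than a worst-case bound. Sikorski and Trojan [15] showed that bisection is nearly optimal in this asymptotic sense for zeros of smooth functions of one variable. Hinder and Jiang [11] convert nonasymptotic lower bounds into asymptotic ones, and Bolte and Pauwels [3] give smooth convex counterexamples for particular methods. To our knowledge, neither the separation between $s=1$ and $s\ge2$ nor the absence of any rate for $s=1$, both proved below, has appeared before.

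Let $n\ge2$ and $0<\gamma,\varepsilon\le1/100$. We normalize the problem as in Assumptions $H_1$–$H_3$ below, where the derivatives of orders $2,\dots,r$ are bounded by $M$, with $r\ge5$ and $M$ sufficiently large. Let $N_s(\gamma,\varepsilon)$ be the optimal worst-case number of evaluations, and put
$$\Lambda_1=\ln\min\Big\{\frac1\gamma,\frac1\varepsilon\Big\}+\ln\ln\max\Big\{\frac1\gamma,\frac1\varepsilon\Big\},\qquad
\Lambda_s=s\ln\frac1\gamma+\ln\ln\frac1\varepsilon\quad(s\ge2).$$
We prove, with positive constants depending only on $r$ and $M$, that
$$c\Lambda_s-Cs\ln(2s)\le N_s(\gamma,\varepsilon)\le C\Lambda_s,\tag{1.2}$$
$$\frac{\ln\ln(1/\gamma)}{\ln(r-1)}-C\le N_1(\gamma,\varepsilon)\le\frac{\ln\ln(1/\gamma)}{\ln(r-1)}+C\ln\frac1\varepsilon.\tag{1.3}$$
Thus, at fixed accuracy, rank $n-2$ is exponentially more expensive than rank $n-1$ as $\gamma\to0$. We also prove that, if (1.1) is omitted, then for every algorithm and every positive sequence $\varepsilon_k\to0$ there is an admissible function on which $\|x_k-x^*\|\ne O(\varepsilon_k)$. This happens already for $n=2$ and $s=1$, whereas bisection has a geometric rate for $n=1$.

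Section 2 describes the algorithms that attain the upper bounds, and Section 3 analyzes them. Section 4 constructs the matching examples. Section 5 gives the example with no rate.

## 2. A New Algorithm

Fix integers $n\ge2$, $1\le s\le n$ and $r\ge5$, and a number $M\ge1$. Put $p=r-1$. Vectors carry the Euclidean norm and derivatives carry the operator norm.

**Assumption $H_1$.** The function $f\in C^\infty(\mathbb R^n)$ has a minimizer $x^*$ with $\|x^*\|\le1$. Moreover, $\nabla^2f(x)\succ0$ for $x\ne x^*$, and $\|D^jf(x)\|\le M$ for all $x$ and $2\le j\le r$.

**Assumption $H_2$.** The matrix $\nabla^2f(x^*)$ has rank $n-s$, and its nonzero eigenvalues are at least $1$.

**Assumption $H_3$.** Inequality (1.1) holds for some unit vector $\mu\in\mathcal N$.

These are quantitative versions of the conditions that [8] places on $f$. We use none of the results of [8], and none of its assumptions on the iterates.

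A *query* at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. An algorithm knows the parameters and chooses its queries and its output by measurable rules from the earlier answers and an independent random seed. Only queries are counted. We define $N_s(\gamma,\varepsilon)$ as the least $k$ for which some algorithm with $k$ queries outputs a point within $\varepsilon$ of $x^*$, with probability at least $1/2$, for every $f$ satisfying $H_1$–$H_3$. Throughout, $0<\gamma,\varepsilon\le1/100$.

Write
$$e(x)=f(x)-f(x^*),\qquad L(\eta)=\{x:\|x\|\le2,\ e(x)\le\eta\}.$$
Since $\nabla f$ is $M$-Lipschitz,
$$\|\nabla f(x)\|^2\le2Me(x),\qquad e(x)\le\tfrac M2\|x-x^*\|^2.\tag{2.1}$$

A *Taylor step*, as in [7], replaces $x$ by $x+d$, where $d$ is a global minimizer of
$$\sum_{j=0}^{p}\frac1{j!}D^jf(x)[d]^j+\frac M{r!}\|d\|^r.\tag{2.2}$$
This model lies between $f(x+d)$ and $f(x+d)+2M\|d\|^r/r!$.

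The algorithms use positive constants $\eta_0\le1/10$, $c_0\le1/2$, $G\ge1$ and $C_0$. They depend only on $r$ and $M$ and are fixed in Section 3. Put
$$\kappa=c_0\gamma^3,\qquad \eta_\gamma=\kappa^{10}/M^8.$$

Both algorithms begin with $\lceil M/\eta_0\rceil$ gradient steps from the origin, with stepsize $1/M$. These steps do not increase the distance to $x^*$, and $k$ of them give $e\le M/(2k)$. They therefore produce a point $z_0\in L(\eta_0)$. We then fix orthonormal coordinates $x=(u,t)\in\mathbb R^{n-s}\times\mathbb R^s$, taking as $u$-axes eigenvectors for the $n-s$ largest eigenvalues of $\nabla^2f(z_0)$. Write $x^*=(u^*,t^*)$. A *$u$-step* is a Taylor step for $f(\cdot,t)$ with $t$ fixed. If $s=n$, there is no variable $u$ and such a step does nothing.

For $z=(u_z,t_z)$, define
$$\pi_z(t)=\big(u_z-\nabla^2_{uu}f(z)^{-1}\nabla^2_{ut}f(z)(t-t_z),\ t\big),$$
$$F_z(t)=\max\{f(\pi_z(t))-f(z),\ \|\pi_z(t)\|-1\}.$$
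The affine map $\pi_z$ approximates the set $\nabla_uf=0$, which plays the role of the ravine in [5]. The function $F_z$ is convex.

**Algorithm 2.1 ($s=1$).** Set $z=z_0$, $\eta=\eta_0$ and $I=[-1,1]$.

**Step 1.** If $\eta\le\eta_\gamma$, go to Step 6. Let $t$ be the midpoint of $I$. If $C_0|I|^{1/(4p)}\le\varepsilon$, output $\pi_z(t)$ and stop.

**Step 2.** If $F_z(t)\ge\eta^{1/5}$, let $g$ be a subgradient of $F_z$ at $t$ and go to Step 5. Otherwise, obtain $y$ from $\pi_z(t)$ by three $u$-steps.

**Step 3.** Apply one $u$-step to $y$ and set $g=\nabla_tf(y)$. If $|g||I|>\eta^p$, go to Step 5.

**Step 4.** Replace $(z,\eta)$ by $(y,\eta^p)$. If $\eta\le\eta_\gamma$, go to Step 6. Otherwise, go to Step 3.

**Step 5.** Replace $I$ by $\{t'\in I:\operatorname{sign}(g)(t'-t)\le|I|/10\}$ and go to Step 1.

**Step 6.** While $\eta>\varepsilon^5$, apply a Taylor step in all variables to $z$ and replace $\eta$ by $\eta^{9/8}$. Output $z$.

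For larger defects we replace bisection by the center-of-gravity method (see [12]).

**Algorithm 2.2 ($s\ge2$).** Set $z=z_0$ and $\eta=\eta_0$.

**Step 1.** If $\eta\le\eta_\gamma$, finish with Step 6 of Algorithm 2.1. Otherwise, let $K$ be the unit ball of $\mathbb R^s$.

**Step 2.** Repeat the following $\lceil3s\ln(4G/\eta^2)\rceil$ times. Let $t$ be the centroid of $K$. If $F_z(t)\ge\eta^{1/5}$, set $y=z$ and let $g$ be a subgradient of $F_z$ at $t$. Otherwise, obtain $y$ from $\pi_z(t)$ by four $u$-steps and set $g=\nabla_tf(y)$. Replace $K$ by $\{t'\in K:g^T(t'-t)\le0\}$.

**Step 3.** Replace $z$ by a point $y$ of least function value found in Step 2, replace $\eta$ by $\eta^2$, and go to Step 1.

The purpose of these algorithms is to show that the lower bounds are attained. We make no claim about their arithmetic cost.

## 3. Convergence Analysis

In this section $H_1$–$H_3$ hold, and all constants depend only on $r$ and $M$. The set $L(\eta)$ can be long even when $\eta$ is very small. The first lemma shows that convexity carries the curvature at $x^*$ along the whole set.

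**Lemma 3.1.** *There are constants $b>0$ and $\bar\eta\in(0,1]$ such that the following hold if $\eta_0\le\bar\eta$.*

(1) *$\nabla^2_{uu}f\succeq bI$ on $L(\bar\eta)$.*

(2) *If $z\in L(\eta)$ and $0<\eta\le\bar\eta$, then $\pi_z$ is $C$-Lipschitz and $\|\pi_z(t^*)-x^*\|\le C\eta^{1/4}$.*

**Proof.** Let $x,y\in L(\eta)$, and let $v$ be a unit vector with $v^T\nabla^2f(x)v\ge a$, where $0<a\le1$. Put
$$\theta=\frac a{8M},\qquad \tau=\frac{\theta a}{8M},\qquad x'=(1-\theta)x+\theta y.$$
Since $\|x'-x\|\le4\theta$, we have $v^T\nabla^2f(x')v\ge a/2$. By convexity,
$$e(x'\pm\theta\tau v)\le(1-\theta)e(x)+\theta e(y\pm\tau v).$$
Add these two inequalities and expand to second order at $x'$ and at $y$. As $e(x')\ge0$, we obtain
$$\tfrac12\theta^2\tau^2a\le2\eta+\theta\tau^2\,v^T\nabla^2f(y)v+\theta M\tau^3.$$
Consequently,
$$v^T\nabla^2f(y)v\ge\frac{\theta a}4=\frac{a^2}{32M}\qquad\text{if }\eta\le\frac{\theta^2\tau^2a}{16}.\tag{3.1}$$
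Apply (3.1) with $x=x^*$, $y=z_0$, $a=1$ and $v\perp\mathcal N$. By the minimax principle, the $n-s$ largest eigenvalues of $\nabla^2f(z_0)$ are at least $1/(32M)$. A second application, with $x=z_0$ and $a=1/(32M)$, proves (1).

The Lipschitz bound in (2) follows from (1). Let $d=x^*-z$ and $\theta=\eta^{1/4}$. Both $z$ and $z+\theta d$ lie in $L(\eta)$, and $\|d\|\le3$. Hence (2.1) gives
$$\theta\|\nabla^2f(z)d\|\le2\sqrt{2M\eta}+\tfrac92M\theta^2,$$
so that $\|\nabla^2f(z)d\|\le C\eta^{1/4}$. It remains to note that
$$\pi_z(t^*)-x^*=\big(-\nabla^2_{uu}f(z)^{-1}[\nabla^2f(z)d]_u,\ 0\big).\qquad\square$$

**Lemma 3.2.** *The constants $\eta_0$ and $G$ can be chosen so that the following hold whenever $0<\eta\le\eta_0$, $z\in L(\eta)$ and $\|t\|\le1$.*

(1) *If $F_z(t)\ge\eta^{1/5}$, every subgradient $g$ of $F_z$ at $t$ satisfies $\|g\|\le G$ and $g^T(t-t^*)\ge\eta$.*

(2) *Otherwise, let $y$ be obtained from $\pi_z(t)$ by $i+3$ $u$-steps, where $i\ge1$, and let $g=\nabla_tf(y)$. Then $\|y\|\le2$, $\|g\|\le G$ and*
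$$e(y)\le g^T(t-t^*)+\eta^{4p^i}.\tag{3.2}$$

**Proof.** By Lemma 3.1 and (2.1), the subgradients of $F_z$ on the unit ball are bounded by a constant, and $F_z(t^*)\le C\eta^{1/4}$. In case (1), for small $\eta_0$,
$$g^T(t-t^*)\ge F_z(t)-F_z(t^*)\ge\eta^{1/5}-C\eta^{1/4}\ge\eta.$$

In case (2), the point $x=\pi_z(t)$ satisfies $e(x)\le2\eta^{1/5}$ and $\|x\|\le1+\eta^{1/5}$. By (2.1), $e(x+d)\le2e(x)+M\|d\|^2$. So for small $\eta_0$, a ball of constant radius $R$ about $x$ lies in $L(\bar\eta)$.

Consider a $u$-step from a point within $R/2$ of $x$ at which $\zeta=\|\nabla_uf\|<bR/4$. The step does not increase $f$, so Lemma 3.1(1) and convexity bound its length by $2\zeta/b$. Stationarity of the model (2.2) and Taylor's formula then bound the new value of $\|\nabla_uf\|$ by $M(2\zeta/b)^p$.

Let $\zeta_j$ be the value of $\|\nabla_uf\|$ after $j$ steps. By (2.1), $\zeta_0\le C\eta^{1/10}$. For a constant $C_1\ge3$ and small $\eta_0$, induction shows that the steps have total length less than $R/2$ and that
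$$C_1\zeta_{j+1}\le(C_1\zeta_j)^p,\qquad C_1\zeta_0\le\eta^{1/16}.$$
Thus $\|y\|\le2$ and $\|g\|\le3M$. Since $p^3\ge64$, we also have $3\zeta_{i+3}\le\eta^{4p^i}$. Now (3.2) follows from $e(y)\le\nabla f(y)^T(y-x^*)$ and $\|y-x^*\|\le3$. $\square$

Assumption $H_3$ enters only through the next lemma.

**Lemma 3.3.** *The constant $c_0$ can be chosen so that, whenever $e(x)\le\eta_\gamma$, we have $\|x-x^*\|\le e(x)^{1/5}$, and a Taylor step from $x$ gives a point $x^+$ with $e(x^+)\le e(x)^{9/8}$.*

**Proof.** For $v\in\mathcal N$, minimality gives $D^3f(x^*)[v]^3=0$. Hence the form
$$\omega(v)=\tfrac1{24}D^4f(x^*)[v]^4=\lim_{\tau\to0}\tau^{-4}e(x^*+\tau v)$$
is convex on $\mathcal N$. For a unit vector $v\in\mathcal N$, (1.1) and convexity give
$$2\omega(v)+2\tau^4\omega(\mu)+\tfrac12\gamma\tau^2\le\omega(v+\tau\mu)+\omega(v-\tau\mu)\le16\omega(v)+16\tau^4\omega(\mu).$$
Taking $\tau^2=\gamma/(4M)$ yields $\omega(v)\ge\gamma^2/(224M)$. With $c_1=1/(500M^2)$, the bound on $D^5f$ now gives
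$$e(x^*+v)\ge c_1\gamma^2\|v\|^4\qquad(v\in\mathcal N,\ \|v\|\le c_1\gamma^2).$$
Also, $e(x^*+v)\le M\|v\|^4/24$ for every $v\in\mathcal N$.

Let $d=v+w$ with $v\in\mathcal N$, $w\perp\mathcal N$ and $\|d\|\le c_1\gamma^2$. For $0<\theta\le1/2$, convexity and $H_2$ imply
$$e(x^*+d)\ge2e(x^*+v/2)-e(x^*-w)\ge\tfrac18c_1\gamma^2\|v\|^4-\tfrac M2\|w\|^2,$$
$$e(x^*+d)\ge\frac{e(x^*+\theta w)}\theta-\frac{1-\theta}\theta\,e\Big(x^*-\frac{\theta v}{1-\theta}\Big)\ge\frac\theta4\|w\|^2-M\theta^3\|v\|^4.$$
Take $\theta=\gamma\sqrt{c_1}/(8M)$, and add $4M/\theta$ times the second inequality to the first. This gives
$$(1+4M/\theta)\,e(x^*+d)\ge\tfrac M2\|w\|^2+\tfrac1{16}c_1\gamma^2\|v\|^4\ge\tfrac1{32}c_1\gamma^2\|d\|^4.$$
So for small $c_0$ we have $e(x^*+d)\ge\kappa\|d\|^4$ whenever $\|d\|\le\kappa$.

If $e(x)\le\eta_\gamma<\kappa^5$, convexity forces $\|x-x^*\|<\kappa$. Therefore $\|x-x^*\|\le(e(x)/\kappa)^{1/4}\le e(x)^{1/5}$. Finally, evaluating (2.2) at $d=x^*-x$ gives
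$$e(x^+)\le M\|x-x^*\|^5\le M\kappa^{-5/4}e(x)^{5/4}\le e(x)^{9/8}.\qquad\square$$

**Theorem 3.1** (Upper Bound Theorem). *Under $H_1$–$H_3$, Algorithms 2.1 and 2.2 output a point within $\varepsilon$ of $x^*$. They are deterministic and use only derivatives of order less than $r$. Algorithm 2.1 makes at most*
$$\frac{\ln\ln(1/\gamma)}{\ln(r-1)}+C\ln\min\Big\{\frac1\gamma,\frac1\varepsilon\Big\}+C\ln\ln\frac1\varepsilon$$
*queries, and Algorithm 2.2 makes at most $C\Lambda_s$ queries.*

**Proof.** We claim that, until Step 6, Algorithm 2.1 maintains
$$z\in L(\eta),\qquad t^*\in I,\qquad\eta^p\le2G|I|.\tag{3.3}$$
These relations hold initially. In terms of the current $\eta$, (3.2) says that every pass through Step 3 gives
$$0\le e(y)\le g(t-t^*)+\eta^{4p}.$$
If Step 4 follows, then $e(y)\le\eta^p/2+\eta^{4p}\le\eta^p$. If Step 5 follows, then $g(t^*-t)\le\eta^{4p}\le|g||I|/10$, so $t^*$ is retained. If Step 5 is entered from Step 2, then $t^*$ is retained by Lemma 3.2(1). In both cases $G|I|\ge\eta^p$ on entry to Step 5, which multiplies $|I|$ by $3/5$. This proves (3.3).

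By (3.3) and Lemma 3.1, for a suitable $C_0$,
$$\|\pi_z(t)-x^*\|\le C|I|+C\eta^{1/4}\le C_0|I|^{1/(4p)}.$$
Hence an output in Step 1 is correct. By Lemma 3.3, Step 6 gives a correct output after at most $C\ln\ln(1/\varepsilon)$ queries.

Step 4 is executed at most
$$1+\frac{\ln\ln(1/\eta_\gamma)}{\ln p}\le\frac{\ln\ln(1/\gamma)}{\ln p}+C$$
times. Step 5 is executed only when $|I|\ge\max\{\eta_\gamma^p/G,(\varepsilon/C_0)^{4p}\}$, hence at most $C\ln\min\{1/\gamma,1/\varepsilon\}$ times. Each pass through Step 3 costs one query and is followed by Step 4 or Step 5. The initialization and each pass through Steps 1 and 2 cost a bounded number of queries. The first bound follows.

In Algorithm 2.2, Lemma 3.2 shows that every pair $(y,g)$ satisfies $e(y)\le g^T(t-t^*)+\eta^4$. We show that each execution of Step 2 finds a point $y\in L(\eta^2)$. This is clear if some $g$ vanishes.

Otherwise we use Grünbaum's theorem [9]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<2/3$ of its volume. Let $K_0$ be the unit ball and $\tau=\eta^2/(4G)$. The final $K$ has smaller volume than the subset $t^*+\tau(K_0-t^*)$ of $K_0$, so some cut removes a point $t'$ of this subset. For that cut,
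$$e(y)\le g^T(t'-t^*)+\eta^4\le2G\tau+\eta^4\le\eta^2.$$
Step 2 costs at most $Cs\ln(1/\eta)$ queries, and $\ln(1/\eta)$ doubles after each execution. The total is at most $Cs\ln(1/\eta_\gamma)\le C's\ln(1/\gamma)$. The last stage is the same as before. $\square$

## 4. Worst-Case Examples

The idea is visible in the function $w^2+(64+t^2)w^4$ on $|t|\le3$. It is minimal on the whole segment $w=0$ and has a positive definite Hessian elsewhere. A small perturbation supported in a thin strip about the segment can therefore select the minimizer without destroying convexity. An algorithm learns nothing about $t^*$ until it finds the strip. Finding the strip is a problem whose rank defect is smaller by one, and this is the source of the gap between $s=1$ and $s=2$.

From now on, $C_r$ denotes constants depending only on $r$. In any dimension, let $\mathbb B$ be the closed ball of radius $3$ about the origin, and put
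$$|\Phi|_k=\max_{0\le j\le k}\ \sup_{\mathbb B}\|D^j\Phi\|.$$
Fix a smooth radial cutoff $\chi$, with $0\le\chi\le1$, that equals $1$ on $\|x\|\le1/2$ and is supported in $\|x\|<1$. Fix also $\Theta(x)=\vartheta(\|x\|)$, where $\vartheta$ is smooth, $\vartheta=0$ on $[0,1]$, $\vartheta''>0$ on $(1,\infty)$, and $\vartheta''=1$ on $[3/2,\infty)$. The Hessian of $\Theta$ has eigenvalues $\vartheta''$ and $\vartheta'/\|x\|$, so it is positive definite for $\|x\|>1$. The derivative bounds of these radial functions do not depend on the dimension.

**Lemma 4.1.** *Let $\Phi\in C^\infty(\mathbb B)$ satisfy $|\Phi|_r\le A$. Suppose that $\nabla\Phi(x^*)=0$, $\|x^*\|<1$, and $\nabla^2\Phi\succ0$ on $\mathbb B\setminus\{x^*\}$. There are numbers $A'$ and $M_0$, depending only on $A$ and $r$, such that*
$$f(x)=\chi(x/3)\Phi(x)+A'\Theta(x)$$
*satisfies $H_1$ for all $M\ge M_0$ and equals $\Phi$ on the unit ball.*

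**Proof.** For $\|x\|\le3/2$ we have $\nabla^2f\succeq\nabla^2\Phi$. For $\|x\|\ge3/2$, the Hessian of $\Theta$ is uniformly positive definite and that of the first term has norm at most $C_rA$, so a large $A'$ suffices. Both terms have bounded derivatives of orders $2,\dots,r$. $\square$

A query to $f$ in $\mathbb B$ can be answered by one query to $\Phi$, and a query outside $\mathbb B$ gives no information. It is therefore enough to construct $\Phi$ and to consider queries in $\mathbb B$. In every application $A$ depends only on $r$, and so we obtain a single threshold $M_0(r)$.

For a smooth convex function $\psi\ge0$ on $\mathbb R^{n-1}$, define
$$\Gamma\psi(w,t)=\psi(w)+(64+t^2)\psi(w)^2,\qquad t\in\mathbb R.$$
With $y=D\psi(w)[a]$, its second derivative in the direction $(a,\tau)$ is
$$\big(1+2(64+t^2)\psi\big)D^2\psi[a]^2+2(64+t^2)y^2+8t\psi y\tau+2\psi^2\tau^2.$$
Since $|8t\psi y\tau|\le16t^2y^2+\psi^2\tau^2$, we have
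$$D^2\Gamma\psi(w,t)[(a,\tau)]^2\ge D^2\psi(w)[a]^2+\psi(w)^2\tau^2\qquad(|t|\le3).\tag{4.1}$$

**Definition.** Let $d\ge1$, $0\le m\le d$ and $0<h,\alpha\le1$. A random function $\psi\in C^\infty(\mathbb R^d)$, together with a random point $w^*$, is a *hidden well of defect $m$ with parameters $(h,\alpha,K)$* if:

(a) $|\psi|_r\le C_r$, $\|w^*\|\le1/2$, and $\nabla^2\psi(w)\succ0$ for $w\ne w^*$;

(b) $\psi(w)=\|\Pi(w-w^*)\|^2+\alpha\|w-w^*\|^4$ for $\|w-w^*\|\le h$, where $\Pi$ projects onto the first $d-m$ coordinates;

(c) for every algorithm querying $\psi$ in $\mathbb B$, the probability that one of its first $K$ queries is within $h$ of $w^*$ is at most $1/5$.

The constant in (a) is the one supplied by Lemmas 4.3 and 4.4. Conditions (a) and (b) imply $\psi(w)>0$ for $w\ne w^*$.

**Lemma 4.2.** *Let $M\ge M_0(r)$. Then $N_s(\gamma,\varepsilon)\ge K$ if there is a hidden well with parameters $(h,\alpha,K)$ of either of the following kinds:*

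(1) *it has dimension $n$ and defect $s$, and $\gamma\le\alpha$, $\varepsilon\le h$;*

(2) *it has dimension $n-1$ and defect $s-1$, and $\gamma\le\beta:=c_2\alpha^2h^{r+10}$, where $c_2>0$ is a small absolute constant.*

**Proof.** The fourth derivative of $\|x\|^4$, applied to $[\mu,\mu,v,v]$, equals $8\|\mu\|^2\|v\|^2+16(\mu^Tv)^2$. In case (1), the extension of $\Phi=\psi$ therefore satisfies $H_1$–$H_3$. Regard the output as one more query. By (c), an algorithm with $K-1$ queries succeeds with probability at most $1/5$, averaged over $\psi$. It thus fails the requirement on some realization.

In case (2), choose $t^*$ uniformly in $[0,1/2]$, independently of $\psi$. Write $x=(w,t)$ and $x^*=(w^*,t^*)$, and put
$$\Phi(x)=\Gamma\psi(w,t)+\beta\,\chi\Big(\frac{w-w^*}h\Big)\|x-x^*\|^4.$$
Then $|\Phi|_r\le C_r$. We check the Hessian on $\mathbb B$ in three regions.

- If $\|w-w^*\|\ge h$, it is positive definite by (4.1).
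- If $h/2\le\|w-w^*\|\le h$, then (b) and (4.1) give $\nabla^2\Gamma\psi\succeq(\alpha^2h^8/256)I$. The Hessian of the added term has norm at most an absolute constant times $\beta h^{-2}$, which is smaller when $c_2$ is small.
- If $\|w-w^*\|\le h/2$, then $\nabla^2\Phi\succeq4\beta\|x-x^*\|^2I$.

At $x^*$, the gradient vanishes and the Hessian is $\operatorname{diag}(2\Pi,0)$, which has rank defect $s$. On $x^*+\mathcal N$,
$$\Phi(x)=\alpha\|w-w^*\|^4+\beta\|x-x^*\|^4+O(\|x-x^*\|^8).$$
So (1.1) holds with $\mu=(0,1)$, and the extension satisfies $H_1$–$H_3$.

Run an algorithm with $K$ queries, using $\Gamma\psi$ in place of $\Phi$. This run can be simulated by queries to $\psi$ and is independent of $t^*$. Its output is therefore within $\varepsilon$ of $x^*$ with probability at most $4\varepsilon$. By (c), it coincides with the run on $\Phi$ with probability at least $4/5$. The average success probability on $\Phi$ is thus at most $1/5+4\varepsilon<1/2$. $\square$

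**Lemma 4.3.** *For all $d\ge1$, $0\le m\le d$ and $J\ge1$, there is a hidden well of defect $m$ with $\alpha=1$, $K=J$ and $\ln(1/h)\le C_r(r-1)^J$.*

**Proof.** For later use we allow any exponents $p_j\ge p$; this lemma takes $p_j=p$. Let $h_0$ be a small absolute constant, and put
$$\delta_j=2^{-j}h_j^{p_j},\qquad h_{j+1}=2^{-j-4}\delta_j.$$
Let $a_0=0$, and let the increments $a_{j+1}-a_j$ be independent and uniform in the balls of radius $\delta_j$ about the origin. Write
$$W_j=\{w:\|w-a_j\|\le h_j\},\qquad A_j=\{w:h_j/2\le\|w-a_j\|\le h_j\},$$
and $\chi_j(w)=\chi((w-a_j)/h_j)$. The ball $W_{j+1}$ lies within $h_j/4$ of $a_j$. With $q(w)=\|\Pi w\|^2+\|w\|^4$, define
$$\Delta_j(w)=\chi_j(w)\big(q(w-a_{j+1})-q(w-a_j)\big),\qquad\psi_J=q+\sum_{j<J}\Delta_j.$$
On $W_j$ the difference in parentheses is $O(\delta_jh_j)$, because $\nabla q(0)=0$, and its derivatives are $O(\delta_j)$. By Leibniz's rule, with constants depending only on $k$,
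$$|\Delta_j|_k\le C_k\,2^{-j}h_j^{p_j+1-k}\qquad(k\ge0).\tag{4.2}$$
In particular, $|\psi_J|_r\le C_r$.

The sum telescopes. Outside $W_0$ we have $\psi_J=q$, and on $W_J$ we have $\psi_J=q(\cdot-a_J)$. On $W_j\setminus W_{j+1}$, where $j<J$, we have $\psi_J=q(\cdot-a_j)+\Delta_j$, and this equals $q(\cdot-a_{j+1})$ off $A_j$. Now $q(w)\ge\|w\|^4$ and $\nabla^2q(w)\succeq4\|w\|^2I$, whereas (4.2) gives $|\Delta_j|_0=O(h_j^5)$ and $|\Delta_j|_2=O(h_j^3)$. For small $h_0$ it follows that
$$\psi_J\ge h_j^5,\qquad\nabla^2\psi_J\succeq h_j^5I\qquad\text{on }A_j\quad(j<J).\tag{4.3}$$
This proves (a) and (b), with $w^*=a_J$ and $h=h_J$. For $p_j=p$, the recursion $\ln(1/h_{j+1})=p\ln(1/h_j)+(2j+4)\ln2$ gives the bound on $h$.

Let $T_j$ be the index of the first query in $W_j$, possibly infinite. Outside $W_j$ we have $\psi_J=\psi_j$. Hence that query is determined by $a_0,\dots,a_j$ and the seed, and it is independent of $a_{j+1}-a_j$. Therefore
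$$\Pr(T_{j+1}=T_j<\infty)\le(h_{j+1}/\delta_j)^d\le2^{-j-4}.\tag{4.4}$$
Since $1\le T_0\le\dots\le T_J$, the event $T_J\le J$ forces one of these equalities. Its probability is at most $1/8$, which proves (c). $\square$

The next construction adapts the nested maxima of Nemirovsky and Yudin [12]. Random offsets that prevent ties were used by Braun, Guzmán and Pokutta [4], and local smoothing of hard instances by Guzmán and Nemirovski [10]. Here we must also control near ties and prescribe the function near its minimizer.

**Lemma 4.4.** *For all $1\le m\le d$ and $J\ge30$, there is a hidden well of defect $m$ with $K=\lfloor mJ/10\rfloor$ and $\ln(1/h)+\ln(1/\alpha)\le C_r(J+\ln m)$.*

**Proof.** Write $w=(u,v)$ with $v\in\mathbb R^m$, and set
$$\ell_j=\frac{8^{-j}}{\sqrt m},\qquad Q=20m^2,\qquad\lambda=\frac1{400},\qquad\nu=\lambda^{J+2},\qquad\rho=\frac\nu Q.$$
For $1\le j\le J$ and $1\le i\le m$, choose the pairs $(\sigma_{ji},\xi_{ji})$ independently and uniformly from
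$$S=\{-1,1\}\times\{1/Q,2/Q,\dots,1\}.$$
Put $a_0=0$, $a_j=a_{j-1}+3\ell_j\sigma_j$ and $w^*=(0,a_J)$. Then $\|w^*\|\le3/7$.

With $y=(v-a_{j-1})/\ell_j$, the functions of *level $j$* are
$$1+\xi_{ji}-\sigma_{ji}y_i,\qquad y_i-5,\qquad-y_i-5\qquad(1\le i\le m).$$
Let $\phi_j$ be their maximum, and let $V_j=\{w:\phi_j(w)\le1/2\}$. The *pieces* of level $j$ are obtained by multiplying these functions by $\lambda^j$ and adding $\nu\|w\|^2$. We add a last piece $\nu\|w-w^*\|^4$, so that there are $Z=3mJ+1$ pieces $P_1,\dots,P_Z$.

We combine them by the regularized maximum (see [6])
$$\mathcal M(b_1,\dots,b_Z)=\mathbb E\max_i(b_i+\rho\zeta_i),$$
where the $\zeta_i$ are independent and have a fixed smooth even density supported in $[-1,1]$. This function is smooth and convex. Its first partial derivatives are nonnegative and sum to one, and its partial derivatives of order $k\ge1$ are bounded by $C_k\rho^{1-k}$. An argument more than $2\rho$ below the maximum may be deleted, and if only one argument remains, $\mathcal M$ equals it. Define
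$$\alpha=\nu\Big(\frac\rho{Z\sqrt m}\Big)^r,\qquad h=\frac{\ell_J}2,\qquad\psi(w)=\|u\|^2+\frac\alpha\nu\,\mathcal M(P_1(w),\dots,P_Z(w)).$$
The bounds on $h$ and $\alpha$ are immediate. Every piece has $|P_i|_r=O(\sqrt m)$ and has a positive definite Hessian off $w^*$. The chain rule gives (a).

On $V_j$ we have $1/2<\sigma_{ji}y_i\le11/2$ for all $i$. If $\|v-a_j\|_\infty\le0.7\,\ell_j$, then $2.3\le\sigma_{ji}y_i\le3.7$, so that $\phi_j\le-0.3$. This applies on $V_{j+1}$, and hence the sets $V_j$ are nested. It also applies with $j=J$ when $\|w-w^*\|\le h$. This ball therefore lies in $V_J$, and all $\phi_j$ are at most $-0.3$ on it. There every piece but the last is below $-2\rho$, which proves (b).

Next let $w\in\mathbb B\setminus V_j$ and $l>j$. With $y$ taken at level $j$,
$$\phi_l\le2+8^{l-j}\big(\|y\|_\infty+\tfrac{24}7\big)\le8^{l-j}(\phi_j+9)\le19\cdot8^{l-j}\phi_j.$$
Hence $\lambda^l\phi_l\le0.38\,\lambda^j\phi_j$. The last piece is at most $151\nu$. All these pieces are thus more than $2\rho$ below the largest piece of level $j$. Consequently, *a query outside $V_j$ is answered by the levels $1,\dots,j$ alone.*

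To prove (c), fix the seed. Let $T_j$ be the index of the first query in $V_j$, and put $T_0=1$. We may assume that all $T_j$ are finite, by continuing with a dense sequence after the $K$-th query. The first $T_j$ queries, and $T_j$ itself, depend only on the levels up to $j$. We claim that, conditionally on the levels below $j$,
$$\Pr(T_j-T_{j-1}\ge m/2)\ge2/5.\tag{4.5}$$

A *candidate* is a triple $(i,\sigma,\xi)$ with $(\sigma,\xi)\in S$. It is *true* if $(\sigma,\xi)=(\sigma_{ji},\xi_{ji})$, and its *height* at a query is $1+\xi-\sigma y_i$. We process the queries $T_{j-1},\dots,T_j$ by testing candidates for truth, never testing one twice.

First go through the candidates of height above $1/2$ in decreasing order, with ties broken by a fixed rule, and stop at the first true one. Call the tests made in this way *ordinary*. They determine $\max\{\phi_j,1/2\}$, and so decide whether the query lies in $V_j$. If it does not, make *extra* tests of all untested candidates with heights in $[\phi_j-2\rho\lambda^{-j},\phi_j]$. This interval is shorter than $1/Q$, so there are at most $2m$ extra tests. All pieces that affect the answer are now known.

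Each query before $T_j$ yields at most one successful ordinary test, and query $T_j$ yields none. After query $T_j$, at least $Q$ candidates have been tested for every index $i$, because all those with sign $-\sigma_{ji}$ have height above $1/2$ there.

Finish by testing all remaining candidates in a fixed order. Let $\tau_i\in\{1,\dots,2Q\}$ be the position of the true candidate among the tests for index $i$. The vector $(\tau_i)$ determines all test outcomes in turn, and hence the true candidates. The map from $S^m$ to these vectors is therefore a bijection, and the $\tau_i$ are independent and uniform. With probability at least $1/2$, at least $m/2$ indices have $\tau_i\le Q$. Each such index has had its successful test by the end of query $T_j$.

Given all earlier outcomes, a test that is among the first $Q$ for its index succeeds with probability at most $1/Q$. The first $m$ processed queries involve at most $2m^2$ extra tests. So with probability at least $9/10$, none of these is a success of that kind. When both events occur, $T_j-T_{j-1}<m/2$ is impossible, since it would allow fewer than $m/2$ successful ordinary tests. This proves (4.5).

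By (4.5), the number of levels with $T_j-T_{j-1}\ge m/2$ stochastically dominates a binomial variable with parameters $J$ and $2/5$. By Chebyshev's inequality, it is below $J/5$ with probability at most $6/J\le1/5$. Otherwise $T_J\ge1+mJ/10>K$. This proves (c). $\square$

**Theorem 4.1** (Complexity Theorem). *Let $r\ge5$ and $M\ge M_0(r)$. There are constants $c,C>0$, depending only on $r$ and $M$, such that (1.2) and (1.3) hold for all $n\ge2$, $1\le s\le n$ and $0<\gamma,\varepsilon\le1/100$.*

**Proof.** The upper bounds follow from Theorem 3.1. For the lower bounds we take, in each case, the largest $J$ permitted by Lemma 4.2 and the stated estimates of $h$ and $\alpha$. If no admissible $J$ exists, the asserted bound is trivial for large $C$.

Lemma 4.3, combined with parts (1) and (2) of Lemma 4.2 respectively, gives
$$N_s\ge\frac{\ln\ln(1/\varepsilon)}{\ln(r-1)}-C,\qquad N_s\ge\frac{\ln\ln(1/\gamma)}{\ln(r-1)}-C.$$
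The second inequality completes (1.3). Lemma 4.4 with $m=1$, combined with part (1), gives
$$N_1\ge c\ln\min\{1/\gamma,1/\varepsilon\}-C.$$
For $s\ge2$, Lemma 4.4 with $m=s-1\ge s/2$, combined with part (2), gives
$$N_s\ge cs\ln(1/\gamma)-Cs\ln(2s).$$
Averaging the relevant inequalities proves (1.2). $\square$

## 5. An Example with No Convergence Rate

We now omit $H_3$ and strengthen the oracle. An *extended query* names an affine subspace of dimension at most $n-2$, and returns $f$ and all its derivatives at every point of that subspace. Ordinary queries are a special case. For $n\ge3$, an entire line search, exact or inexact, is a single extended query.

**Theorem 5.1** (Arbitrarily Slow Convergence). *Let $n\ge2$, $1\le s\le n$, $r\ge5$ and $M\ge M_0(r)$, and let $\varepsilon_k>0$ tend to zero. There is a random function $f$, all of whose realizations satisfy $H_1$ and $H_2$, with the following property. If any algorithm produces $x_k$ from its first $k$ extended queries, then*
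$$\|x_k-x^*\|/\varepsilon_k\to\infty\quad\text{in probability}.$$
*In particular, for each algorithm there is a fixed $f$ satisfying $H_1$ and $H_2$ on which $\limsup_k\|x_k-x^*\|/\varepsilon_k=\infty$ almost surely.*

**Proof.** Use the construction of Lemma 4.3 with $d=n-1$, $m=s-1$ and $p_j=p+j$. By (4.2), the functions $\psi_J$ converge with all derivatives to a smooth function $\psi$, and $|\psi|_r\le C_r$. The balls $W_j$ shrink to a point $w^*$. Outside $W_j$ we have $\psi=\psi_j$. Hence $\psi>0$ and $\nabla^2\psi\succ0$ off $w^*$, and $\psi$ satisfies (4.3) for every $j$. Since $D^k\psi_J(a_J)=D^kq(0)$ for all $k$, the limit has $\psi(w^*)=0$, $\nabla\psi(w^*)=0$ and $\nabla^2\psi(w^*)=2\Pi$.

Choose a nonincreasing sequence $l_j\in\{1/2,1/4,1/8,\dots\}$ that tends to zero so slowly that $\varepsilon_k/l_{2k}\to0$. Let $t^*$ be uniform in $[0,1/2)$ and independent of the $a_j$. Put $x^*=(w^*,t^*)$, $t_j=l_j\lfloor t^*/l_j\rfloor$, and
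$$b_j(x)=\Theta\Big(\frac{x-(a_j,t_j)}{h_j+l_j}\Big).$$
The convex function $b_j$ vanishes on a closed ball that contains $x^*$ in its interior, and it has a positive definite Hessian outside that ball. The radii of these balls tend to zero. On $\mathbb B$, define
$$\Phi(x)=\Gamma\psi(w,t)+\sum_{j\ge0}\beta_j\chi_j(w)b_j(x),$$
where the nonrandom numbers $\beta_j>0$ are so small that $|\beta_j\chi_jb_j|_{r+j}\le h_j^{10}/2$ for every realization. The series converges with all derivatives, and $|\Phi|_r\le C_r$.

The $j$-th term has a positive semidefinite Hessian unless $w\in A_j$. The annuli $A_j$ are disjoint, and for $w\in A_j$, (4.1) and (4.3) give $\nabla^2\Gamma\psi\succeq h_j^{10}I$. Together with (4.1) off the annuli, this shows that $\nabla^2\Phi\succ0$ whenever $w\ne w^*$.

If $w=w^*$ and $t\ne t^*$, each $\chi_j$ equals one near $w$, and $\nabla^2b_j(x)\succ0$ for large $j$. So $\nabla^2\Phi\succ0$ there as well. At $x^*$, all derivatives of all terms of the series vanish. Hence $\nabla\Phi(x^*)=0$ and $\nabla^2\Phi(x^*)=\operatorname{diag}(2\Pi,0)$. Lemma 4.1 now gives a function $f$ satisfying $H_1$ and $H_2$.

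Outside the tube $W_j\times\mathbb R$, the function $\Phi$ agrees with
$$\Phi_j=\Gamma\psi_j+\sum_{i<j}\beta_i\chi_ib_i,$$
which is determined by $a_0,\dots,a_j$ and $t_j$. Let $T_j$ be the index of the first extended query that meets this tube. As in (4.4), that query is independent of $a_{j+1}-a_j$. Its projection onto the $w$-space lies in a hyperplane of $\mathbb R^d$.

A one-dimensional marginal of the uniform distribution on the unit ball has density at most $d/2$, because the ball contains the double cone over a central section. Thus $a_{j+1}$ lies within $h_{j+1}$ of the hyperplane with probability at most $d\,h_{j+1}/\delta_j$, and
$$\Pr(T_{j+1}=T_j<\infty)\le d\,2^{-j-4}.$$
The event $T_{2k}\le k$ forces such an equality for some $j$ with $k\le j<2k$. Its probability is therefore at most $d\,2^{-k}$.

When $T_{2k}>k$, the point $x_k$ is the one that the algorithm would produce with $\Phi_{2k}$ in place of $\Phi$. Given the seed, $a_0,\dots,a_{2k}$ and $t_{2k}$, the latter point is fixed, while $t^*$ is uniform on an interval of length $l_{2k}$. For every $A>0$ we conclude that
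$$\Pr(\|x_k-x^*\|\le A\varepsilon_k)\le d\,2^{-k}+\frac{2A\varepsilon_k}{l_{2k}}\longrightarrow0.$$
This is the first assertion. A subsequence of the ratios then tends to infinity almost surely, and Fubini's theorem gives the fixed function. $\square$

The dimension $n-2$ in this theorem cannot be increased. If hyperplanes may be queried, one can minimize $f$ with its $i$-th coordinate fixed and read the sign of $\partial_if$ at the resulting point. Bisection in each coordinate then converges geometrically.

The functions of Theorem 5.1 are $C^\infty$, have bounded level sets and the prescribed rank defect, and have positive definite Hessians away from $x^*$. Without (1.1), the conclusion $x_k\to x^*$ of [8] therefore cannot be strengthened to any rate valid on this class, for any method that accesses $f$ through such queries. With (1.1), Theorem 4.1 gives the best possible guarantee.
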